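# GAS NETWORKS WITH DYNAMIC AND STATIONARY PIPES: WELL-POSEDNESS AND THE STATIONARY LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gas networks in which each pipe follows either the semilinear isothermal Euler equations or their stationary version. Rüffler, Mehrmann and Hante obtained a semigroup for such networks after replacing the stationary model by a dynamic one with a small factor $\varepsilon>0$ in front of the time derivatives. We extend their theorem to $\varepsilon=0$, for arbitrary compressor factors, provided that one pipe remains dynamic. For the untruncated friction law we then prove, in two situations, that the solutions for small $\varepsilon$ exist on each compact interval of existence of the limit solution and converge to it. In the first, the choice of models is fixed, the stationary subnetwork admits a state of rest, and the data are regular and well prepared but of any size. Flows may vanish or reverse. In the second, the models are switched, the stationary subnetworks are linearly stable, and the limit solution has small jumps. The $L^1$-error is then $O(\varepsilon)$, which is optimal.

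**Keywords.** Gas Networks, Model Switching, Nonlinear Semigroups, Singular Perturbations, Relative Energy

## 1. Introduction

Transient simulation of a large gas network is expensive, and in many of its pipes the flow is almost stationary most of the time. Adaptive codes therefore solve hyperbolic equations on some pipes and algebraic equations on the others, and they revise this choice as the simulation proceeds [4]. This raises two questions. Is the mixed system well-posed, and is it the limit of systems that are hyperbolic on every pipe?

Rüffler, Mehrmann and Hante [17] pose the choice of models as an optimal switching problem. They represent a stationary pipe by a dynamic one whose time derivatives carry a small factor $\varepsilon>0$. Their main theorem [17, Theorem 3.1] states that the linear part of this system generates a strongly continuous semigroup. Friction is added after a truncation, which is observed numerically to be inactive. The passage to $\varepsilon=0$ is motivated there by continuity in $\varepsilon$ but is not proved. The limit is singular, because the wave speeds are of order $1/\varepsilon$ and the standard local theory excludes vacuum only for a time of order $\varepsilon$.

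For fixed finite speeds, linear generation is now understood for very general vertex conditions [7, 9, 11]. For nonlinear friction there are local and small data results, see e.g. [2, 8], and junctions between different hyperbolic models are treated in [14]. The closest results on the limit are the Tikhonov theorems of Tang, Prieur and Girard [18, 19] for linear hyperbolic systems under stability conditions, and the quasi-static limit of Marchesani, Olla and Xu [13] for a scalar conservation law on an interval. Egger and Giesselmann [5] treat a different, parabolic limit on networks. We know of no result on the stationary limit for networks with quadratic friction. A particular obstacle is that linearized friction vanishes with the flow, so the fast subsystem need not be exponentially stable.

We prove three results.

- Theorem 3.3 extends [17, Theorem 3.1] to all parameters $\varepsilon_j\ge0$, not all zero, and to all $L^p$ with $1\le p<\infty$. The semigroup becomes nonlinear.
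- Theorem 4.1 concerns a fixed choice of models, a stationary subnetwork admitting a state of rest, and regular, well-prepared data of any size. For the true friction law, it gives existence for small $\varepsilon$ up to any time before the limit solution breaks down, together with uniform convergence. It needs neither exponential stability nor a condition on the flow pattern.
- Theorem 5.4 gives existence and an optimal $L^1$-error estimate under switching, if the stationary subnetworks are linearly stable and the jumps of the limit solution are small. Proposition 5.1 derives this stability from a condition on the graph.

Section 2 describes the model and Section 3 constructs the semigroup. Sections 4 and 5 treat the limit without and with switching. Section 6 lists what remains open.

## 2. Gas network modeling

### 2.1. Dynamic and stationary pipes

Put $\psi(s)=s|s|$. On a pipe $j$ of length $L_j$, the density and flux $z=(\varrho,q)$ satisfy

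$$
\varepsilon_j\varrho_t+q_x=0,\qquad \varepsilon_jq_t+c_j^2\varrho_x=f_j(z):=-\theta_j\frac{\psi(q)}{\varrho}-g_j\varrho. \tag{1}
$$

Here $c_j,\theta_j>0$ and $\varepsilon_j\ge0$, and $g_j\in\mathbb R$ is the gravitational constant times the slope. We omit $j$ where possible. The function $f_j$ is $C^1$ on $\mathbb H=\{(\varrho,q):\varrho>0\}$. The velocity is $\nu=q/\varrho$.

For $\varepsilon_j>0$, the Riemann invariants $u_\pm=\varrho\pm q/c_j$ satisfy

$$
(\varepsilon_j\partial_t\pm c_j\partial_x)u_\pm=\pm f_j(z)/c_j. \tag{2}
$$

The travel time is $\ell_j=\varepsilon_jL_j/c_j$. We label the two characteristics through $(t,x)$ by their departure times

$$\sigma_+=t-\varepsilon_jx/c_j,\qquad \sigma_-=t-\varepsilon_j(L_j-x)/c_j .$$

For $\varepsilon_j=0$ and $\varrho>0$, system (1) says that $q$ is constant in $x$ and that

$$
m_j(x)\psi(\varrho(x))=\psi(\varrho(0))-\frac{2\theta_j}{c_j^2}\psi(q)\int_0^xm_j,\qquad m_j(x)=e^{2g_jx/c_j^2}. \tag{3}
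$$

We use (3), with constant $q$, as the stationary model for densities of either sign.

### 2.2. Networks with compressors

Let $G=(V,E)$ be a finite connected graph without self-loops, and let $\delta v$ be the set of pipes at the node $v$. Put $n_v^j=1$ if $j$ ends at $v$ and $n_v^j=-1$ if it starts there. As in [17], given factors $\alpha_v^j>0$ and outflows $q^v$, we require

$$
\alpha_v^j\varrho^j(v)=P_v\quad(j\in\delta v),\qquad \sum_{j\in\delta v}n_v^jq^j(v)=q^v(t), \tag{4}
$$

with unknown nodal values $P_v$. Unequal factors at a node describe a compressor.

Let $F\subsetneq E$ be the set of pipes that are to be stationary, and let $D=E\setminus F$. We exclude $F=E$, since the stationary equations would then force $\sum_vq^v=0$. Function spaces over $F$ or $D$ are understood pipe by pipe.

At a node, the arriving and departing invariants of a pipe are $u^{\rm in}=\varrho+nq/c$ and $u^{\rm out}=\varrho-nq/c$. Conditions (4) are equivalent to

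$$
u^{{\rm out},j}_v=2P_v/\alpha_v^j-u_v^{{\rm in},j}\qquad(j\in D\cap\delta v) \tag{5}
$$

together with

$$
\alpha_v^j\varrho^j(v)=P_v\quad(j\in F\cap\delta v),\qquad \kappa_vP_v-\sum_{j\in F\cap\delta v}n_v^jq^j(v)=b_v, \tag{6}
$$

where

$$
\kappa_v=\sum_{j\in D\cap\delta v}\frac{c_j}{\alpha_v^j},\qquad b_v=\sum_{j\in D\cap\delta v}c_ju_v^{{\rm in},j}-q^v .
$$

We call $b$ the *input*. As $G$ is connected and $D\neq\emptyset$, every component of $(V,F)$ contains a node with $\kappa_v>0$.

We call $F$ *balanced* if it admits a state of rest. This means that there are positive functions $\varrho_*^j$ and positive numbers $P_{*,v}$ with

$$c_j^2\partial_x\varrho_*^j=-g_j\varrho_*^j,\qquad \alpha_v^j\varrho_*^j(v)=P_{*,v}\qquad(j\in F\cap\delta v).$$

Every forest is balanced. If the speed of sound is the same in all pipes and the slopes come from nodal heights, then $F$ is balanced whenever no cycle of $F$ passes through a compressor. Cycles that contain a pipe of $D$ are not restricted.

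### 2.3. Solutions

A solution satisfies (2) in integrated form along almost every characteristic of the pipes with $\varepsilon_j>0$. For almost every $t$ it satisfies (4), and (3) on the pipes with $\varepsilon_j=0$. For the true friction law, we also require that it take values in a compact subset of $\mathbb H$ on each compact time interval. Suprema are essential suprema.

The data are *compatible* if the $q^v$ are Lipschitz and the initial state $z_0$ is Lipschitz, has positive density and satisfies (4) at $t=0$. They are *well prepared for $F$* if, in addition, $z_0$ is stationary on $F$.

## 3. Semigroup formulation on mixed networks

We first solve the stationary subnetwork for a given input. The sign argument below is classical for monotone networks, compare [16]. The flux in (3) is only Hölder continuous in the end densities, but it turns out to be locally Lipschitz in the input.

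**Lemma 3.1.** *For each $b\in\mathbb R^V$, equations (3) on $F$ and (6) have a unique solution $P(b)\in\mathbb R^V$, $Z(b)\in C(F;\mathbb R^2)$. It is continuous in $b$, and*
$$\sum_v\kappa_v|P_v(b)-P_v(b')|\le|b-b'|_1 .$$
*The map $Z$ is locally Lipschitz on the open set $U$ of inputs for which its density is positive.*

*Proof.* Let $j\in F$ run from $j^-$ to $j^+$. Equation (3) gives its flux as a continuous function $Q_j(P)$ that is strictly increasing in $P_{j^-}$, strictly decreasing in $P_{j^+}$, and positively homogeneous of degree one. Thus (6) reads $H(P)=b$, with $H$ continuous and positively homogeneous.

Let $H(P)=b$, $H(P')=b'$ and $s_v=\operatorname{sign}(P_v-P_v')\in\{-1,0,1\}$. If $s_{j^-}\neq s_{j^+}$, then $Q_j(P)-Q_j(P')$ is nonzero and has the sign of $s_{j^-}-s_{j^+}$. Multiplying the difference of the equations by $s_v$ and summing gives

$$
\sum_v\kappa_v|P_v-P_v'|+\sum_{j\in F}|s_{j^-}-s_{j^+}|\,|Q_j(P)-Q_j(P')|\le|b-b'|_1. \tag{7}
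$$

If $b=b'$, then $s$ is constant on each component of $(V,F)$ and vanishes at one of its nodes. So $H$ is injective. By homogeneity $|H(P)|\ge|P|/C$, so the range of $H$ is closed. By invariance of domain, $H$ is an open map. Hence it is a homeomorphism of $\mathbb R^V$.

Suppose that $P_v$ is locally Lipschitz on $U$, and let $j\in F\cap\delta v$. For $b,b'\in U$ put $a=P_v(b)/P_v(b')>0$. The vectors $P(b)$ and $P(ab')=aP(b')$ agree at $v$. Either they also agree at the other end of $j$, or the two signs in (7) differ. In both cases

$$|Q_j(P(b))-aQ_j(P(b'))|\le|b-ab'|_1 .$$

So the flux in $j$ is locally Lipschitz on $U$. By (3), so are the density in $j$ and the nodal value at its other end. Starting from the nodes with $\kappa_v>0$, we reach all of $F$. □

By Lemma 3.1, condition (5) takes the form $u^{\rm out}=\Phi(u^{\rm in},(q^v)_v)$, where $\Phi$ is globally Lipschitz and $\Phi(0)=0$.

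The next lemma will track errors that are concentrated near a few characteristics.

**Lemma 3.2.** *Let $A\ge1$ and $0\le\tau<\tau'\le T$. Let $\varphi:(-\infty,\tau']\to[\varphi_0,\infty)$ be bounded and measurable, with $\varphi_0>0$ and*

$$
\varphi(\sigma-\ell_j)\le\varphi(\sigma)\quad(j\in D),\qquad \int_{-\infty}^{\tau'}(\varphi-\varphi_0)\le\frac{\varphi_0}{8A^2}. \tag{8}
$$

*Let $y_\pm$ be bounded on $[\tau,\tau']\times D$ and absolutely continuous along their characteristics, with derivatives there bounded by $A(|y_+|+|y_-|)$. Suppose that $|y_\pm|\le X_0\varphi(\sigma_\pm)$ at time $\tau$ and that, in the maximum norm over all pipe ends,*

$$
\sup_{[\tau,t]}\frac{|y^{\rm out}|}{\varphi}\le X_0+A\sup_{[\tau,t]}\frac{|y^{\rm in}|}{\varphi}\qquad(\tau<t\le\tau'). \tag{9}
$$

*Then $|y_\pm|\le CX_0\varphi(\sigma_\pm)$ and $|y^{\rm in}|\le CX_0\varphi$, where $C$ depends only on $A$, $T$ and $\min_D\ell_j$.*

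*Proof.* Use time steps of length $h=\min\{\min_D\ell_j,1/(16A^2)\}$. Let $X_k$ be the maximum of $X_0$ and the supremum of $|y_\pm|/\varphi(\sigma_\pm)$ over the first $k$ steps.

Along a characteristic with label $\sigma$, the other label increases at rate $2$. During step $k$, the component carried by this characteristic therefore changes by at most

$$AX_k\Big(h\varphi(\sigma)+h\varphi_0+\frac{\varphi_0}{8A^2}\Big)\le \frac{X_k}{4A}\varphi(\sigma).$$

A characteristic that arrives at a time $s$ in this step has label $s-\ell_j$ and was in the pipe when the step began. Hence $|y^{\rm in}|\le(X_{k-1}+X_k/(4A))\varphi$ up to the end of the step. Now (9) gives $X_k\le X_0+AX_{k-1}+X_k/2$, so $X_k\le4AX_{k-1}$. □

We can now state the extension of the generation theorem.

**Theorem 3.3.** *Let $\varepsilon_j\ge0$, not all zero, and let $F=\{j:\varepsilon_j=0\}$.*

*(a) Replace the $f_j$, $j\in D$, by globally Lipschitz functions, and let $1\le p\le\infty$. For $z_0\in L^p(D)$ and $q^v\in L^p(0,\infty)$ there is a unique solution whose restriction to $D$ is locally bounded in time with values in $L^p(D)$. The maps*
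$$\big(z_0,(q^v)_v\big)\mapsto\big(z(t)|_D,(q^v(t+\cdot))_v\big)$$
*form a semigroup and are Lipschitz, uniformly for bounded $t$. The semigroup is strongly continuous if $p<\infty$.*

*(b) For the true friction law and data well prepared for $F$, there is a unique maximal solution on an interval $[0,T^*)$, $T^*>0$. It is Lipschitz in $(t,x)$ on compact time intervals. If $T^*<\infty$, it leaves every compact subset of $\mathbb H$.*

*Proof.* (a) Let $h\le\min_D\ell_j$, and prescribe the right-hand side of (2) in $L^1(0,h;L^p(D))$. Every characteristic that reaches a node before time $h$ comes from the initial line. Integration along characteristics thus determines $u^{\rm in}$, then $u^{\rm out}$ through $\Phi$, and then $z$ on $D$.

By Minkowski's inequality, $z\in L^\infty(0,h;L^p)$ and its traces in $L^p(0,h)$ are Lipschitz functions of the data and the right-hand side, with a constant independent of $h$. For $p<\infty$, continuity of translations gives $z\in C([0,h];L^p)$. Inserting $f(z)$ yields a contraction if $h$ is small, independently of the data. We iterate, and set $z=Z(b(t))$ on $F$. The semigroup law follows from uniqueness.

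(b) Choose globally Lipschitz functions that agree with $f_j$ on a compact neighbourhood in $\mathbb H$ of the range of $z_0$, and apply (a) with $p=\infty$ on a bounded time interval. Integration along characteristics gives $u^{\rm in}(t)-u^{\rm in}(0)=O(t)$. The traces of $z_0$ satisfy $u^{\rm out}=\Phi(u^{\rm in},(q^v(0))_v)$, so the same holds for $u^{\rm out}$. Hence $\|z(h)-z_0\|_{L^\infty(D)}=O(h)$.

Comparing $z(\cdot+h)$ with $z$ by (a) shows that $z$ is Lipschitz in $t$ on $D$, and then in $x$ by (1). By Lemma 3.1, $z$ is continuous on $F$, and locally Lipschitz there while $b(t)\in U$. Thus the modification of $f_j$ is inactive for a positive time. Uniqueness and the last assertion follow by using the same construction with larger compact sets. □

For $F=\emptyset$, $p=2$ and $f_j=0$, part (a) gives the semigroup of [17, Theorem 3.1].

## 4. The stationary limit for a fixed choice of models

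From now on, $z^\varepsilon$ denotes the solution with the true friction law, $\varepsilon_j=1$ on $D$ and $\varepsilon_j=\varepsilon\in[0,1]$ on $F$.

We use a relative energy, as is done for the parabolic limit in [5], with a weight adapted to the stationary profile. Let $F$ be balanced, and let $\bar z=(\bar\varrho,\bar q)$ have positive density and satisfy (3) and (6) on $F$, with nodal values $\bar P_v$. Put $\omega=\bar\varrho/\varrho_*^2$ on $F$. Put $\Omega_v=\bar P_v/P_{*,v}^2$ at the nodes of $F$ and $\Omega_v=1$ elsewhere. On $D$, let $\omega$ be affine in $x$ with end values $\alpha_v^j\Omega_v$. Then

$$
\omega^j(v)=\alpha_v^j\Omega_v\quad(j\in\delta v),\qquad c^2\omega_x=(g-\theta\psi(\bar\nu))\,\omega\quad\text{on }F. \tag{10}
$$

For $y=(r,w)$ let $e(y)=\frac12\omega(r^2+w^2/c^2)$ and $\mathcal E[y]=\sum_j\varepsilon_j\int e(y)\,dx$. If $\varepsilon_jr_t+w_x=a_1$ and $\varepsilon_jw_t+c^2r_x=a_2$, then

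$$
\varepsilon_j\partial_te(y)+\partial_x(\omega rw)=\varepsilon_j\frac{\omega_t}{\omega}e(y)+\omega_xrw+\omega\Big(ra_1+\frac{wa_2}{c^2}\Big). \tag{11}
$$

If moreover $\alpha_v^jr^j(v)=p_v$ for all $j\in\delta v$, the flux term integrates to $\sum_v\Omega_vp_v\sum_jn_v^jw^j(v)$.

**Theorem 4.1.** *Let $F\subsetneq E$ be balanced. Let the data be well prepared for $F$, with $\partial_tq^v$ of locally bounded variation, and let $T$ be smaller than the existence time of $z^0$. Then $z^\varepsilon$ exists on $[0,T]$ for all sufficiently small $\varepsilon$. As $\varepsilon\to0$,*

$$
\begin{aligned}
\|z^\varepsilon-z^0\|_{L^\infty((0,T)\times E)}&=o(\varepsilon^{1/4}),\\
\|z^\varepsilon-z^0\|_{L^2(0,T;L^\infty(F))}&=o(\varepsilon^{1/2}),\\
\|z^\varepsilon-z^0\|_{L^\infty(0,T;L^2(D))}&=o(\varepsilon^{3/4}).
\end{aligned}
$$

*Proof.* Write $\bar z=z^0$, $z=z^\varepsilon$, $y=(r,w)=z-\bar z$ and $Y(t)=\|y(t)\|_{L^\infty(F)}$. By Theorem 3.3, $\bar z$ and $\omega$ are Lipschitz. Choose $\eta>0$ such that the closed $\eta$-neighbourhood of the range of $\bar z$ lies in $\mathbb H$. Let $T_\varepsilon\in(0,T]$ be maximal with

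$$
\|y\|_{L^\infty((0,T_\varepsilon)\times E)}\le\eta,\qquad\int_0^{T_\varepsilon}Y^2\,dt\le\varepsilon. \tag{12}
$$

By Theorem 3.3(b), $z$ exists beyond $T_\varepsilon$. We prove the three estimates on $[0,T_\varepsilon]$. They make both inequalities in (12) strict for small $\varepsilon$, which forces $T_\varepsilon=T$.

Constants are independent of $\varepsilon$. We write $\|\cdot\|_F$ and $\|\cdot\|_D$ for spatial $L^2$-norms, and $|||\cdot|||$ for the norm of $L^2((0,T_\varepsilon)\times F)$.

*Step 1: the time derivative.* As is usual for well-prepared singular limits [10], we first estimate $z_t$. We use the integrated form of (11) for $z_t$, with $a_1=0$ and
$$a_2=-2\theta|\nu|q_t+(\theta\psi(\nu)-g)\varrho_t.$$
This is justified by forward difference quotients in $t$. For fixed $\varepsilon$ they are bounded and converge almost everywhere in the pipes, at the nodes and, by (2), on the initial line.

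By (10), the last two terms of (11) on $F$ equal

$$\frac{\theta\omega}{c^2}\Big[(\psi(\nu)-\psi(\bar\nu))\varrho_tq_t-2|\nu|q_t^2\Big].$$

We have $|\psi(\nu)-\psi(\bar\nu)|\le2|\nu||\nu-\bar\nu|+|\nu-\bar\nu|^2$. By Young's inequality, the bracket is therefore at most

$$|\nu-\bar\nu|^2\big(\tfrac12|\nu|\varrho_t^2+|\varrho_tq_t|\big)\le CY^2|z_t|^2.$$

All other interior terms contribute at most $C\mathcal E[z_t]$. The nodal terms $\int_0^t\Omega_v\,\partial_tP_v\,\partial_tq^v$ are bounded after an integration by parts, because $P_v$ is bounded and $\Omega_v\partial_tq^v$ has bounded variation. Also $\mathcal E[z_t](0)\le C$, since $z_t(0)=0$ on $F$. Thus

$$\mathcal E[z_t](t)\le C+C\int_0^t(1+Y^2/\varepsilon)\,\mathcal E[z_t].$$

Gronwall's lemma and (12) give

$$
\|z_t\|_D^2+\varepsilon\|z_t\|_F^2\le C. \tag{13}
$$

By (1), it follows that $\|y_x\|_D\le C$ and $\|y_x\|_F\le C(\sqrt\varepsilon+\|y\|_F)$. Interpolation yields

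$$
\|y\|_{L^\infty(D)}^2\le C\|y\|_D,\qquad Y^2\le C\|y\|_F(\|y\|_F+\sqrt\varepsilon)\le C\Big(\frac{\mathcal E[y]}\varepsilon+\varepsilon\Big). \tag{14}
$$

*Step 2: the relative energy.* On $F$ we have $\varepsilon r_t+w_x=-\varepsilon\bar\varrho_t$. Using (10), the momentum equation becomes

$$
\varepsilon w_t+\frac{c^2}\omega(\omega r)_x=-\varepsilon\bar q_t-\mathcal N,\qquad \mathcal N=\frac\theta\varrho\Big(\psi(q)-\psi(\bar q)+\psi(\bar q)\frac{r^2}{\bar\varrho^2}\Big). \tag{15}
$$

The weight has removed the part of the friction that is linear in $r$. Put $\Delta=\int_F(|q|+|\bar q|)w^2\,dx$, so that $\Delta\ge\int_F|w|^3dx$. From

$$\tfrac12(|q|+|\bar q|)w^2\le w(\psi(q)-\psi(\bar q))\le(|q|+|\bar q|)w^2$$

and Young's inequality we obtain

$$\int_F\frac{\omega}{c^2}w\mathcal N\,dx\ge\frac\Delta C-CY^4,\qquad\|\mathcal N\|_F^2\le C(\Delta+Y^4).$$

Apply (11) to $y$. The nodal terms and the initial value vanish, so

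$$\mathcal E[y](t)+\frac1C\int_0^t\Delta\le C\int_0^t(\mathcal E[y]+Y^4)+\varepsilon\Theta,\qquad 
\Theta=\sup_{t\le T_\varepsilon}\Big|\int_0^t\!\!\int_F\omega\Big(\bar\varrho_tr+\frac{\bar q_tw}{c^2}\Big)\Big|.$$

By (14), $Y^4\le C(Y^2/\varepsilon)\mathcal E[y]+C\varepsilon Y^2$. By (12), $|||y|||\le C\sqrt\varepsilon$ and hence $\Theta\le C\sqrt\varepsilon$. Gronwall's lemma now gives

$$
\sup_{[0,T_\varepsilon]}\mathcal E[y]+\int_0^{T_\varepsilon}(\Delta+Y^4)\le C(\varepsilon\Theta+\varepsilon^2)\le C\varepsilon^{3/2}. \tag{16}
$$

This bounds $|||w|||^2$ only by $C\varepsilon$, which does not improve (12). The remaining steps gain a factor $o(1)$.

*Step 3: the density.* Here we use an antiderivative of the flux, a device familiar from damped wave systems, compare [6].

First, on a pipe $j\in D$ the traces of $y$ are bounded in $L^2(0,T_\varepsilon)$ by $C\sup_t\|y\|_D\le C\varepsilon^{3/4}$. To see this, divide $[0,T_\varepsilon]$ into a bounded number of intervals of length at most $\ell_j$. On each of them, follow the arriving characteristics back to its beginning and the departing ones forward to its end. The source terms are $O(|y|)$.

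The function $\pi=\omega r$ is continuous across nodes. Join each pipe of $F$ by a fixed path in $F$ to a node with $\kappa_v>0$. Let $I(t,x)$ be the oriented integral of $\omega w/c^2$ from that node to $x$. Integrating (15) along the path and using (16), we find

$$\pi=-\varepsilon I_t+R,\qquad |||R|||\le C\varepsilon^{3/4},\qquad |I|\le C\|w\|_F\le C\varepsilon^{1/4},\qquad I(0,\cdot)=0.$$

Here $R$ consists of the trace of $\pi$ at the node, an integral of $\omega\mathcal N/c^2$, and terms of order $\varepsilon$. For Lipschitz $\chi$ and $t\le T_\varepsilon$, integration by parts in time gives

$$
\Big|\int_0^t\!\!\int_F\pi\chi\Big|\le C\Big(\varepsilon\,|||w|||\;|||\chi_t|||+\varepsilon^{5/4}\|\chi\|_\infty+\varepsilon^{3/4}|||\chi|||\Big). \tag{17}
$$

*Step 4: closing the argument.* We claim that $\Theta=o(\sqrt\varepsilon)$. Fix a smooth function $\chi$ and a number $a>0$. In the density part of $\Theta$, split $\bar\varrho_t=(\bar\varrho_t-\chi)+\chi$ and use (17). In the flux part, use (16) on the set where $|\bar q|\ge a$. With norms in $L^2((0,T)\times F)$, this gives

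$$\frac{\Theta}{\sqrt\varepsilon}\le C\|\bar\varrho_t-\chi\|+C\|\bar q_t\mathbf 1_{\{|\bar q|<a\}}\|+C_{\chi,a}\,\varepsilon^{1/4}.$$

The first norm can be made arbitrarily small. The second tends to zero with $a$, because $\bar q_t=0$ almost everywhere on $\{\bar q=0\}$. This proves the claim.

The left side of (16) is therefore $o(\varepsilon^{3/2})$. By Hölder's inequality, $|||w|||\le C(\int\Delta)^{1/3}=o(\sqrt\varepsilon)$. Now take $\chi=\pi$ in (17). Since $|||\pi|||\le C\sqrt\varepsilon$ and, by (13), $|||\pi_t|||\le C/\sqrt\varepsilon$, we get $|||\pi|||^2=o(\varepsilon)$. Hence $|||y|||=o(\sqrt\varepsilon)$.

Finally, $\sup_t\|y\|_D=o(\varepsilon^{3/4})$, and (14) gives $\int Y^2=o(\varepsilon)$ and $\|y\|_\infty=o(\varepsilon^{1/4})$. □

In particular, a truncation of the friction law outside a neighbourhood of the range of $z^0$ is inactive for small $\varepsilon$. The theorem allows cycles of stationary pipes with no flow at all.

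## 5. The stationary limit under switching

When a pipe becomes stationary, its state jumps to a stationary profile. For $\varepsilon>0$ the jump is replaced by a layer, which sends pulses of width $O(\varepsilon)$ through the network. Their height need not tend to zero. We control them by a stability estimate in the maximum norm.

### 5.1. Stable stationary subnetworks

In this section, inputs are restricted to the nodes of $F$, since $Z$ depends only on these components. For $b\in U$ and $\bar z=Z(b)$, the linearization of (1) and (6) on $F$ in the fast time $t/\varepsilon$ is

$$
\begin{gathered}
r_t+w_x=0,\qquad w_t+c^2r_x=-2\theta|\bar\nu|w+(\theta\psi(\bar\nu)-g)r,\\
\alpha_v^jr^j(v)=p_v,\qquad\kappa_vp_v-\sum_{j\in F\cap\delta v}n_v^jw^j(v)=0.
\end{gathered} \tag{18}
$$

The nodal conditions determine the departing invariants as linear functions of the arriving ones. So the construction in Theorem 3.3 yields solution operators $S(t)$ on $L^2(F)$ and on $L^\infty(F)$. We call $b$ *stable* if $\|S(t)\|_{L^2\to L^2}$ decays exponentially.

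Following Neves, Ribeiro and Lopes [15], we compare $S$ with a diagonal system. Write (18) in terms of $y_\pm=r\pm w/c$ and delete the term containing $y_\mp$ from the differential equation for $y_\pm$. Let $S_0(t)$ be the resulting solution operators. Then

$$
\|(S(t)-S_0(t))y_0\|_{L^\infty}\le C_t\|y_0\|_{L^2}. \tag{19}
$$

Indeed, let $y=S(\cdot)y_0$. The value of the difference at a point is a sum of boundedly many integrals of $y_\mp$, with bounded coefficients, along segments of $\pm$-characteristics. Such a segment is transversal to the characteristics that carry $y_\mp$. Following these back to the initial line or the pipe end bounds the integral by the $L^1$-norms of $y_0$, of the traces of $y$, and of $y$ on $(0,t)\times F$. All three are at most $C_t\|y_0\|_{L^2}$.

Call a pipe of $F$ *idle* if its flux in $Z(b)$ is zero.

**Proposition 5.1.** *Let $F$ be balanced and $b\in U$. Suppose that the idle pipes contain no cycle and no path joining two nodes of degree one in $G$. Then $b$ is stable.*

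*Proof.* Use the weight (10) and the energy $W=\int_Fe(y)\,dx$, where $e(y)=\frac14\omega(y_+^2+y_-^2)$. The equations for $S_0$ are
$$(\partial_t\pm c\partial_x)(\sqrt\omega\,y_\pm)=-\theta|\bar\nu|\sqrt\omega\,y_\pm.$$
Together with (11), this gives

$$
-W'=\sum_v\kappa_v\Omega_vp_v^2+\begin{cases}\int_F2\theta|\bar\nu|\,\omega w^2/c^2&\text{for }S,\\[2pt] \int_F2\theta|\bar\nu|\,e(y)&\text{for }S_0.\end{cases} \tag{20}
$$

Root each tree of idle pipes, choosing its node of degree one in $G$ if it has one. Order the idle pipes from the leaves towards the roots. Each idle pipe $j$ then has an end $v$, of degree at least two in $G$, at which every other pipe belongs to $D$, carries flow, or precedes $j$. At this node either $\kappa_v>0$, or $p_v$ is given by the trace of one of the other pipes. The nodal conditions then determine both components of $y^j(v)$.

Consider $S_0$. Put $\ell=\max_jL_j/c_j$ and $t_1=2(|F|+2)\ell$. Along characteristics, $y_\pm$ change by factors bounded above and below. By (20), the squared $L^2(\ell,t_1-\ell)$-norms of the traces on pipes with flow are thus at most $C(W(0)-W(t_1))$. The same holds for $p_v$ if $\kappa_v>0$. By induction, it holds at both ends of the $i$-th idle pipe on the interval $((i+1)\ell,t_1-(i+1)\ell)$. These traces control the state at time $t_1/2$, so

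$$W(t_1)\le W(t_1/2)\le C(W(0)-W(t_1)).$$

Hence $S_0(t_1)$ is a strict contraction in the energy norm.

By (19), $S(t_1)-S_0(t_1)$ is a Hilbert–Schmidt operator. So the contraction $S(t_1)$ has essential spectral radius below one. If $b$ were not stable, $S(t_1)$ would have an eigenvalue of modulus one with a finite-dimensional eigenspace. This space is invariant under $S$, so (18) would have a nonzero complex solution $e^{i\xi t}y(x)$ with $\xi\in\mathbb R$. By (20), $w=0$ on the pipes with flow, and $\kappa_vp_v=0$ at all nodes.

If $\xi\ne0$, then also $r=0$ on the pipes with flow. The ordering above and uniqueness for ordinary differential equations give $y=0$.

If $\xi=0$, then $w$ is a circulation supported on a forest, so $w=0$. Then $\omega r$ is constant on each component of $F$ and vanishes at one of its nodes. Again $y=0$, a contradiction. □

**Example 5.2.** Balance cannot be omitted from Proposition 5.1. Let $c_j=1$ and $g_j=0$, and let $F$ be a directed cycle of pipes $1,2,3$ with lengths $h,1,3$. Between pipes 2 and 3, impose $\varrho^3(0)=2\varrho^2(1)$ and attach a dynamic pipe with the density of pipe 2. The other two nodes are plain junctions. For $\bar q>0$ and small $h$, choose $\theta_2=\theta_3=h$ and $2\theta_1h\bar q^2=3-8h\bar q^2$. By (3), there is a stationary circulation with flux $\bar q$ and $\bar\varrho^2(1)=1$.

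Consider solutions of (18) proportional to $e^{\zeta t}$. As $h\to0$, the transfer matrices of the pipes converge locally uniformly in $\zeta$. Pipes 2 and 3 become frictionless. Pipe 1 reduces to a constant flux $w=\bar q(2r_3-r_2)/3$, where $r_2=r^2(0)$ and $r_3=r^3(3)$. For $\zeta=i\pi/2+s$, the limiting conditions at the compressor are

$$
\begin{aligned}
r_3\sinh3s+2r_2\sinh s+w(\cosh3s-2\cosh s)&=0,\\
r_3\cosh 3s-r_2e^s+w(e^s+\sinh3s)&=0.
\end{aligned}
$$

Their determinant in $(r_2,r_3)$ is $5s-\bar q/3+O(|s|^2+\bar q^2)$. For small $\bar q$ it has a simple zero $s>0$. By Hurwitz's theorem, (18) has an exponentially growing solution for small $h$, although no pipe is idle.

We next pass from linear stability in $L^2$ to a nonlinear estimate in $L^\infty$. For the linear step, compare [12] and, for the counting of characteristics, [1, 3].

**Lemma 5.3.** *Let $B\subset U$ be a compact set of stable inputs. There are $\eta,M,\gamma>0$ with the following property. Let $\varepsilon>0$ and $b^*\in B$. Let $z$ be a Lipschitz solution of (1) on $[t_0,t]\times F$, with $\varepsilon_j=\varepsilon$, that satisfies (6) with input $b(\cdot)$ and stays within distance $\eta$ of $Z(b^*)$ in $L^\infty(F)$. Then*

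$$
\|z(t)-Z(b^*)\|_\infty\le Me^{-\gamma(t-t_0)/\varepsilon}\|z(t_0)-Z(b^*)\|_\infty+M\sup_{t_0\le s\le t}e^{-\gamma(t-s)/\varepsilon}|b(s)-b^*|. \tag{21}
$$

*Proof.* Rescaling time, we may take $\varepsilon=1$. By compactness, it suffices to treat $b^*$ near a fixed $\bar b\in B$. Let $S$ and $S_0$ belong to $\bar b$.

The value of a component of $S_0(t)y_0$ at a point is a linear combination of the values of $y_0$ at the feet of the backward broken characteristics. A foot is determined by its pipe, its direction, and the number of complete passages through each pipe. So there are at most $C(1+t)^{|F|}$ distinct feet. Away from finitely many points, the feet move affinely with slopes $\pm c_i/c_j$, and their coefficients are continuous.

Let $a$ be the total coefficient of one foot. Take for $y_0$ the indicator function of an interval of length $h$ around that foot, in the corresponding component. By (19), the chosen component of $S(t)y_0$ equals $a+o(1)$ on an interval of length comparable to $h$, as $h\to0$. Hence $|a|\le C\|S(t)\|_{L^2\to L^2}$ with $C$ independent of $t$, and

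$$\|S_0(t)\|_{L^\infty\to L^\infty}\le C(1+t)^{|F|}\|S(t)\|_{L^2\to L^2}.$$

For some $t_1$, (19) therefore gives $\|S(t_1)y_0\|_\infty\le\frac12\|y_0\|_\infty+C\|y_0\|_{L^2}$. Iterating and using the decay in $L^2$, we find $t_2$ with $\|S(t_2)\|_{L^\infty\to L^\infty}\le\frac14$.

The difference $y=z-Z(b^*)$ solves (18) with nodal right-hand side $b-b^*$ and with an additional source bounded by $\vartheta|y|$. Since $f_j$ is $C^1$, the number $\vartheta$ is as small as we wish if $\eta$ and $|b^*-\bar b|$ are small. On intervals of length at most $t_2$, solutions of the linear problem depend boundedly in $L^\infty$ on the initial values, sources and nodal data. Absorbing the source, we obtain

$$\|y(s')\|_\infty\le C\|y(s)\|_\infty+C\sup_{[s,s']}|b-b^*|\qquad(s\le s'\le s+t_2),$$

and for $s'=s+t_2$ the first constant can be replaced by $\frac12$. Iteration gives (21) for any $\gamma<(\log 2)/t_2$. □

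### 5.2. Existence and convergence

Let $0=\tau_0<\dots<\tau_N=T$. On $[\tau_{k-1},\tau_k)$ we use the splitting $E=F_k\cup D_k$ with $F_k\ne E$. For $\varepsilon>0$ the state is continuous at the switching times, as in [17]. For $\varepsilon=0$ the pipes of $D_k$ start from $z^0(\tau_{k-1}-)$, where $z^0(0-)=z_0$. The state on $F_k$ is $Z(b^0(t))$, where $b^0$ is the input of $z^0$.

Step 1 below shows that the required one-sided limits exist. We take $b^0$ right-continuous.

**Theorem 5.4.** *Fix $T$, the sets $F_1,\dots,F_N$, a compact set $\mathcal K\subset\mathbb H$, and compact sets $B_k$ of stable inputs for $F_k$. There is $\delta_0>0$ such that the following holds for all switching times and all compatible data. Suppose that $z^0$ exists on $[0,T]$, that $z_0$ and $z^0$ take values in $\mathcal K$, that $b^0(t)\in B_k$ on $[\tau_{k-1},\tau_k)$, and that*

$$\delta:=\max_k\ \max_{\tau_{k-1}\le t<\tau_k}\|z^0(t+)-z^0(t-)\|_{L^\infty(F_k)}\le\delta_0 .$$

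*Then there are $\varepsilon_0,C>0$, depending on the data and the switching times, such that for $0<\varepsilon\le\varepsilon_0$ the solution $z^\varepsilon$ exists on $[0,T]$ and*

$$\|z^\varepsilon-z^0\|_{L^p((0,T)\times E)}\le C(\varepsilon+\delta\,\varepsilon^{1/p}),\qquad1\le p\le\infty .$$

*Proof.* Here $\ell_j=L_j/c_j$, and the labels $\sigma_\pm$ refer to $\varepsilon_j=1$. Put

$$\Lambda=\Big\{\tau_k+\sum_ji_j\ell_j:\ 0\le k<N,\ i_j\in\mathbb N_0\Big\}.$$

Then $\Lambda+\ell_j\subset\Lambda$, and $m=\#(\Lambda\cap[0,T])$ is bounded in terms of $N$, $T$ and the network.

*Step 1: regularity of the limit.* We show by induction that $b^0$ is Lipschitz between consecutive points of $\Lambda$. The induction hypothesis at $\tau=\tau_{k-1}$ is that $u_\pm(\tau-,\cdot)$ is Lipschitz on every interval on which $\sigma_\pm\notin\Lambda$. This holds at $\tau_0$.

Apply Lemma 3.2 to $y=z^0(\cdot+h)-z^0$ on $[\tau,\tau_k-h]\times D_k$, with

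$$\varphi(\sigma)=8A^2mh+\mathbf 1_{\{[\sigma,\sigma+h]\cap\Lambda\ne\emptyset\}}.$$

Here $A$ comes from the Lipschitz constants of $\Phi$ and of $f_j$ on $\mathcal K$. Conditions (8) and (9) hold with $X_0$ independent of $h$.

It remains to check the initial bound. If $[\sigma,\sigma+h]$ meets $\Lambda$, then $\varphi(\sigma)\ge1$ and $y$ is bounded. Otherwise $\sigma+h<\tau$, because $\tau\in\Lambda$. Both characteristics then come from the line $t=\tau$, and the induction hypothesis gives $|y_\pm|\le Ch$.

The lemma yields $|y_\pm|\le Ch$ whenever $[\sigma_\pm,\sigma_\pm+h]$ misses $\Lambda$. This proves the assertion on $b^0$. Since $u_\pm$ is Lipschitz along its characteristics, it also proves the next induction hypothesis on $D_k$. On $F_k$ that hypothesis holds because $Z(b^0(\tau_k-))$ is smooth.

By Lemma 3.1, there is consequently a constant $K\ge1$ with

$$
\|z^0(t)-z^0(s)\|_{L^\infty(F_k)}\le K(t-s)+\delta\,\#(\Lambda\cap(s,t]),\qquad\tau_{k-1}\le s\le t<\tau_k. \tag{22}
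$$

By (6), $|b^0(t)-b^0(s)|$ is at most a fixed multiple of the left side.

*Step 2: the weight.* In Steps 2 and 3, constants do not depend on $K$, $\delta$, $\varepsilon$ or the switching times. We choose $\delta_0$ in terms of these constants, and $\varepsilon_0$ afterwards.

Take $\eta,M,\gamma$ from Lemma 5.3, common to all $k$. Decrease $\eta$ so that the closed $\eta$-neighbourhood of $\mathcal K$ lies in $\mathbb H$. Outside this neighbourhood, modify the $f_j$ to make them globally Lipschitz. By the proof of Theorem 3.3, the modified problem has a Lipschitz solution $z^\varepsilon$ on $[0,T]$. Compatibility persists at the switching times because (4) does not involve the $\varepsilon_j$.

Put $y=z^\varepsilon-z^0$ and

$$\varphi(t)=K\varepsilon+\delta\sum_{\lambda\in\Lambda,\ \lambda\le t}e^{-\gamma(t-\lambda)/\varepsilon}.$$

For any given $A$, this weight satisfies (8) with $\varphi_0=K\varepsilon$, once $\delta_0\le\gamma/(8A^2m)$. Moreover, for $s\le t\le T$ and $k<N$,

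$$
e^{-\gamma(t-s)/\varepsilon}\varphi(s)\le\varphi(t),\qquad \varphi(t)\le K\varepsilon+m\delta\le m\varphi(\tau_k),\qquad\varphi(\tau_k-)\le2K\varepsilon. \tag{23}
$$

The last inequality holds for small $\varepsilon$, since only finitely many points $\lambda<\tau_k$ contribute. We claim that on $[\tau_{k-1},\tau_k)$,

$$
|y_\pm|\le C\varphi(\sigma_\pm)\ \text{ on }D_k,\qquad\|y(t)\|_{L^\infty(F_k)}\le C\varphi(t). \tag{24}
$$

*Step 3: proof of (24).* We use induction on $k$, starting from $y(0-)=0$. Let $\tau=\tau_{k-1}$. The first bound holds at time $\tau$. Indeed, a previously dynamic pipe inherits it, and on a previously stationary pipe $|y|\le C\varphi(\tau-)\le2CK\varepsilon$. On $F_k$, (23) gives

$$\|y(\tau+)\|_{L^\infty(F_k)}\le C(K\varepsilon+m\delta)+\delta\le C\varphi(\tau).$$

Suppose that $\|y\|_{L^\infty(F_k)}\le\eta/2$ on $[\tau,\tau']$, where $\tau'<\tau_k$. For $t\in[\tau,\tau']$, apply Lemma 5.3 with $b^*=b^0(t)$ and $t_0=\max\{\tau,t-\sqrt\varepsilon\}$. By (22), this is permitted when $K\sqrt\varepsilon+m\delta\le\eta/2$.

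The right side of (22), multiplied by $e^{-\gamma(t-s)/\varepsilon}$, is at most $C\varphi(t)$. If $t_0=\tau$, the first term in (21) is therefore at most $C\varphi(t)$. Otherwise it is at most $M\eta e^{-\gamma/\sqrt\varepsilon}\le\varepsilon$. For the second term, the input $b^\varepsilon$ of $z^\varepsilon$ satisfies

$$|b^\varepsilon(s)-b^*|\le C|y^{\rm in}(s)|+|b^0(s)-b^0(t)|.$$

Using (23), we arrive at

$$
\frac{\|y(t)\|_{L^\infty(F_k)}}{\varphi(t)}\le C+C\sup_{[\tau,t]}\frac{|y^{\rm in}|}\varphi. \tag{25}
$$

At a node of $F_k$, the value $P_v$ is a multiple of a trace on $F_k$. At any other node it equals $b_v/\kappa_v$. Hence (5) and (25) imply (9). Lemma 3.2 gives the first bound in (24) and $|y^{\rm in}|\le C\varphi$. Then (25) gives the second bound, both on $[\tau,\tau']$.

Choose $\delta_0\le\eta/8$ and $\varepsilon_0$ so small that these bounds, and those at time $\tau$, imply $|y|\le\eta/8$. The function $\|y(t)\|_{L^\infty(F_k)}$ is piecewise continuous with jumps at most $\delta$. It therefore never reaches $\eta/2$, and (24) holds up to $\tau_k$.

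In particular, $|y|\le\eta$ everywhere, so the modification of $f_j$ is inactive. Integrating the $p$-th power of (24), or taking the supremum, gives the error estimate. □

The solution in Theorem 5.4 may be large and may drift far from its initial state. Only its jumps on the stationary pipes must be small. As a simple case, take balanced sets $F_k$ and a stationary state of the whole network with positive density and flow in every pipe of the $F_k$. By Lemma 3.1, Theorem 3.3(a) and Proposition 5.1, the hypotheses then hold for all compatible data sufficiently close to this state in the maximum norm.

The order $\varepsilon$ for $p=1$ cannot be improved. For $N=1$, the mass balance gives

$$\int_D(\varrho^\varepsilon-\varrho^0)(t)\,dx=-\varepsilon\int_F(\varrho^\varepsilon(t)-\varrho_0)\,dx .$$

So the error is bounded below by a positive multiple of $\varepsilon$ whenever the gas content of $F$ in the limit solution is not constant.

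## 6. Conclusion

Networks with dynamic and exactly stationary pipes are well-posed as soon as one pipe is dynamic. Under the hypotheses of Theorem 4.1 or Theorem 5.4, the approximation used in [17] exists on a time interval independent of small $\varepsilon$, needs no truncation, and converges to the mixed model. In the setting of Theorem 5.4, the tracking term of the cost functional in [17], for a bounded reference state, changes by $O(\varepsilon)$ when $\varepsilon$ is set to zero.

Several questions remain open. We do not treat switching with large jumps, and our stability criterion excludes idle cycles, which Theorem 4.1 covers only for a fixed choice of models. We do not know whether the rates in Theorem 4.1 are optimal. Finally, $\varepsilon_0$ in Theorem 5.4 depends on the switching times, so convergence of optimal switching sequences requires a further argument.
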